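# Closing the Rounding Gap in Nonsmooth Convex Binary Optimization with Nearly Optimal Dependence on the Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $\min_{x\in\{-1,1\}^n}c^\top x+f(Ax-b)$, where $f$ is convex, possibly nonsmooth, and given by a first-order oracle. The matrix $A$ is rational of rank $r$, with entries of unrestricted size and precision. If $f$ changes at rate at most $\Lambda$ along each column of $A$, the box relaxation can have a gap of order $r\Lambda$. For every $\varepsilon\in(0,1]$, we give a deterministic relaxation method that returns a binary point with optimality gap at most $\varepsilon\Lambda$. Its running time is $\varepsilon^{-O(r)}2^{O(r\log^2(2r))}$ times a polynomial in the input length. The earlier bounds known to us are either $(n/\varepsilon)^{O(r)}$ or doubly exponential in $r$. For $r\ge3$ and large $r/\varepsilon$, we prove that $(r/\varepsilon)^{\Omega(r)}$ oracle calls are necessary, even with randomization and a proximal oracle. The method also handles feasible 0–1 linear programs of rank $r$: it attains at most the optimal cost and violates each row by at most $\varepsilon$ times its largest absolute coefficient.

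## I. Introduction

This paper concerns the binary program
$$
\min_{x\in\{-1,1\}^n}F(x):=c^\top x+f(Ax-b).\tag{1}
$$
Here $f:\mathbb R^m\to\mathbb R$ is convex and need not be differentiable, the data are rational, and $A=(a_1,\dots,a_n)$ has rank $r\ge1$. We are given a rational $\Lambda>0$ such that
$$
|f(z+ta_j)-f(z)|\le\Lambda|t|\qquad\text{for all }z,\ t,\ j.\tag{2}
$$
If $f$ is $L$-Lipschitz for some norm, any $\Lambda\ge L\max_j\|a_j\|$ will do. Flipping one sign then changes the loss by at most $2\Lambda$. In the following examples $n$ is often much larger than $r$.

**Robust regression and binary compressed sensing.** A binary signal is fitted to a few real measurements with the loss $\|Ax-b\|_1$. The linear term encodes a sparsity penalty.

**Vector balancing.** Minimizing $\|Ax\|_\infty$ splits $n$ units into two groups with similar totals in a few real covariates.

**One-bit precoding.** Many antennas with binary outputs serve a few users. The negative of the worst user's margin is a polyhedral convex function of $Ax$.

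None of these matrices consists of small integers. We ask how much work is needed, for such data, to make the optimality gap a small fraction of the possible effect of one sign flip.

### A. Related Work

Xiao, Qian and Pan [1] study (1) for locally Lipschitz losses. They use a semidefinite lift, a rank-one penalty and Moreau smoothing, with the aim of combining a continuous relaxation with an explicit gap. Their bound contains a term proportional to $n$ times the final penalty parameter.

The objective of their lift depends only on the first row and column of the matrix variable. Without the rank condition it is therefore the box relaxation. For convex $f$, some box minimizer has at most $r$ fractional coordinates, and rounding it loses at most $2r\Lambda$. This is the Shapley–Folkman estimate [2], [3]. The example $A=I_r$, $b=c=0$, $f=\|\cdot\|_1$ shows that the relaxation gap can be $r\Lambda$.

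Two methods are known to reach the gap $\varepsilon\Lambda$. The first rounds the columns to precision about $\varepsilon/(rn)$ and applies dynamic programming, in time $(n/\varepsilon)^{O(r)}$. The second groups the columns into $(2r/\varepsilon)^{O(r)}$ cells and solves a mixed-integer program with one integer variable per cell. It is polynomial in $n$ but doubly exponential in $r$. The closest earlier result is that of Chen, Chen and Zhang [4]. They obtain fixed-parameter algorithms for linear integer programs with a small additive violation of the constraints.

Much more is known when $A$ has $r$ rows and integer entries bounded by $D$. Eisenbrand and Weismantel [5] solve bounded linear integer programs with parameter dependence $(rD)^{O(r^2)}$. Convex losses are treated in [6] and [7], the latter with dependence $n^r(rD)^{O(r^2)}$, or without the factor $n^r$ when $c=0$. Rohwedder and Węgrzycki [8] formulated the hypothesis that the quadratic exponent is essentially necessary. Recent work improves the dependence on $D$ [9] and studies polyhedral constraints on $Ax$ [10].

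These algorithms do not transfer to (1) by rounding. At precision $1/D$, every changed coordinate can contribute an error of order $1/D$. The proximity theorem of [5] allows about $(rD)^r$ changed coordinates, so a finer grid makes the resulting error bound no better.

Our proof borrows several ideas:

- Dissociated sets, universal ambient groups and Ruzsa's covering argument come from additive combinatorics [11]. Related exchange arguments appear in [12], [13].
- Reserving small structures to correct a final error is the absorption method [14], [15].
- Restricting to residue classes, so that averages remain integral, is classical; see [16].
- Our clustering rule is Awerbuch's ball growing [17].
- Hidden-point constructions are standard in oracle lower bounds; see [18].

### B. Contributions

First, under (2), we attain the gap $\varepsilon\Lambda$ for every convex $f$ in time $\varepsilon^{-O(r)}2^{O(r\log^2(2r))}$ times a polynomial of fixed degree (Theorem 2). No bound on the coefficients is needed.

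Second, we prove an unconditional lower bound of $(r/\varepsilon)^{\Omega(r)}$ oracle calls, for $r\ge3$ and large $r/\varepsilon$ (Theorem 4). The exponents in the two bounds differ by a factor $O(\log r)$, and only by a constant factor when $\varepsilon\le r^{-\log r}$.

Third, the same running time suffices for feasible 0–1 linear programs with arbitrary rational coefficients, if each row may be violated by $\varepsilon$ times its largest absolute coefficient. The cost returned is at most the optimum (Theorem 3).

The method rounds $A$ on a grid that does not depend on $n$. Large moves are made in a relaxation that uses the unrounded matrix. The rounded matrix is used only to compare points whose $\ell_1$-distance is much smaller than the inverse grid width.

### C. Organization

Section II fixes notation. Section III reduces (1) to a feasibility problem and states the structural lemmas. Section IV describes the algorithm, and Section V analyzes it. Section VI gives the lower bound, and Section VII concludes. The proofs are in the appendices.

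## II. Preliminaries

Logarithms are binary, $[n]=\{1,\dots,n\}$, $e_j$ is a unit vector, and $e$ is the all-ones vector. For $J\subseteq[n]$, we identify $\mathbb R^J$ and $\mathbb Z^J$ with vectors supported on $J$. We write $x_J$ for the restriction of $x$, and $J^c=[n]\setminus J$. For a subset $N$ of an abelian group, $kN$ is its $k$-fold sumset, with $0N=\{0\}$.

A first-order oracle returns a value and a subgradient at a rational point. A separation oracle either confirms that a rational point belongs to a convex set or returns a hyperplane separating it from the set. Answers are rational, with length polynomial in the lengths of the input and the query. We write $\mathrm{poly}$ for a polynomial of absolute degree in the input length.

We use the following form of Lenstra's algorithm.

**Fact 1** (Dadush [19, Ch. 7]). *Let $K\subset\mathbb R^k$ be compact and convex, contained in a known ball, and given by a separation oracle. A deterministic algorithm finds a point of $K\cap\mathbb Z^k$, or reports that none exists, in time $(2k)^{O(k)}\mathrm{poly}$.*

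## III. Reformulation

We first solve a normalized problem on $\{0,1\}^n$.

**Problem P.** The input consists of a rational matrix $A\in[-1,1]^{r\times n}$, a vector $c\in\mathbb Z^n$, a rational $\varepsilon\in(0,1]$, and a closed convex set $\mathcal C\subseteq\mathbb R^r\times\mathbb R$ given by a separation oracle.

- A *target* is a binary $x^*$ such that $(z^*,c^\top x^*)\in\mathcal C$ for some $z^*\in\frac\varepsilon4\mathbb Z^r$ with $\|Ax^*-z^*\|_\infty\le\varepsilon/4$.
- An *answer* is a binary $x$ together with $(z,\gamma)\in\mathcal C$ such that $\|Ax-z\|_\infty\le\varepsilon$ and $c^\top x\le\gamma$.

The task is to return an answer or report failure. Failure is allowed only if no target exists.

Let $d$ be the least power of two with $d\ge d_0(r+\log(1/\varepsilon))^2$, where $d_0$ is a large absolute constant. Set
$$
\begin{gathered}
h=1+\log d,\qquad q=T=d^2,\qquad M=d^{20(h+1)},\qquad \ell=4d^2M,\\
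K_i=d^{20(i+1)}M\quad(0\le i\le h),\qquad R=d^6M^2,\\
\Delta=\lceil M^3/\varepsilon\rceil,\qquad Z=(2M^3\Delta+1)^r .
\end{gathered}
$$
Note that $K_h=M^2$. Since $\log Z=O(r\log^2d+r\log(1/\varepsilon))$, a sufficiently large $d_0$ gives
$$
Z^{13}\le2^d,\qquad d\ge\max\{8,r+2,h+1\},\qquad Z\le\varepsilon^{-O(r)}2^{O(r\log^2(2r))}.\tag{3}
$$

Let $W=\lfloor\Delta A\rfloor$, rounded entrywise. The integer vectors $y$ with $\|y\|_1\le M^3$ give at most $Z$ values of $Wy$. Moreover, for real $y$,
$$
Wy=0\quad\Longrightarrow\quad\|Ay\|_\infty\le\|y\|_1/\Delta.\tag{4}
$$

A *short relation* is a vector $y\in\mathbb Z^n$ with $Wy=0$ and $\|y\|_1\le\ell$. Let $V_J$ be the real span of the short relations supported on $J$. Write $x\equiv_Jx'$ if $x-x'\in V_J$; this implies $Wx=Wx'$. Define
$$
k_J=|J|-\dim V_J,\qquad G_J=\mathbb Z^J\big/\big((V_J\cap\mathbb Z^J)+q\mathbb Z^J\big)\cong(\mathbb Z/q\mathbb Z)^{k_J}.
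$$
The class of $y\in\mathbb Z^J$ in $G_J$ is denoted by $[y]$.

A set $D\subseteq[n]$ is *dissociated* if no nonzero $y\in\{0,\pm1\}^D$ has $Wy=0$. Let $\delta(J)$ be the largest size of a dissociated subset of $J$, and put
$$
\operatorname{cl}(I)=\{j:\ We_j=Wy\text{ for some }y\in\mathbb Z^I\text{ with }\|y\|_1<d\}.
$$

**Lemma 1.**

1. *Dissociated sets have fewer than $d$ elements. If $D$ is a maximal dissociated subset of $J$, each $j\in J$ satisfies $e_j\equiv_Jy$ for some $y\in\{0,\pm1\}^D$.*
2. *If $D\subseteq I$ is dissociated and $j\notin\operatorname{cl}(I)$, then $D\cup\{j\}$ is a larger dissociated set. Hence $H\subseteq J$ and $J\not\subseteq\operatorname{cl}(H)$ imply $\delta(H)<\delta(J)$.*
3. *We have $k_J<d$ and $|G_J|=q^{k_J}\le Z$.*

The next construction measures what is lost when $J$ is replaced by $H\subseteq J$. Fix a maximal set
$$
\mathcal X(J,H)\subseteq\{v\in\mathbb Z^J:\|v\|_1\le M\}
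$$
in which no two distinct members $v,v'$ satisfy $W(v-v')=Ww$ with $w\in\mathbb Z^H$ and $\|w\|_1\le2TM$. For a power of two $\rho\in[M,M^3]$, let
$$
\mathcal Y(J,H,\rho)=\Big\{\sum_{s=1}^4\mu_sx_s:\ x_s\in\mathcal X(J,H)\Big\},\qquad \mu_s=\max\{1,\rho(d/M)^s\}.
$$

**Lemma 2.** *Let $H\subseteq J$.*

1. *Each $v\in\mathbb Z^J$ with $\|v\|_1\le\rho$ satisfies $v\equiv_Jy+w$ for some $y\in\mathcal Y(J,H,\rho)$ and $w\in\mathbb Z^H$ with $\|w\|_1\le d^4\rho$.*
2. *If $J_0\supseteq\dots\supseteq J_t$ and $t\le T$, then $\prod_{s<t}|\mathcal X(J_s,J_{s+1})|\le Z$.*
3. *The kernel of the natural map $G_H\to G_J$ has size at most $|\mathcal X(J,H)|\,|G_H|/|G_J|$.*
4. *If $J\subseteq\operatorname{cl}(H)$, then $|\mathcal X(J,H)|=1$.*

Fix $J$. A *copy* of $j\in J$ is a vector $y\in\{0,\pm1\}^J$ with fewer than $d$ nonzero entries and $y\equiv_Je_j$. For $S,I\subseteq J$, say that $S$ *absorbs $I$ with strength $K$* if there is a dissociated set $B\subseteq I$ with two properties:

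- each $e_j$, $j\in I$, is equivalent under $\equiv_J$ to a vector in $\mathbb Z^B$ of $\ell_1$-norm at most $d^2$;
- each $j\in B$ has $K$ copies with pairwise disjoint supports contained in $S$.

**Lemma 3.**

1. *If $S$ absorbs $I$ with strength $K$, there is a linear map $\Theta:\mathbb R^I\to\mathbb R^S$ with $\Theta v\equiv_Jv$ and $\|\Theta v\|_\infty\le d^2\|v\|_1/K$.*
2. *Suppose $S$ absorbs $J$ with strength $K_0$. Let $p\in[0,1]^J$ be equivalent to an integer vector, with $\frac1{2q}\le p_j\le1-\frac1{2q}$ for $j\in S$. Then some $x\in\{0,1\}^J$ satisfies $x\equiv_Jp$ and $c^\top x\le c^\top p$, and agrees with $p$ at all integral coordinates of $p$.*

**Lemma 4.** *Let $U$ and $N$ be finite nonempty subsets of an abelian group, with $0\in N=-N$. One can partition $U$ into sets $C$ such that*
$$
\sum_C|C+N|\le(1+1/T)\,|U+N|,
$$
*and each $C$ lies in a translate of $2(k+1)N$ for some integer $k\le T\log|U+N|$. This takes a number of group operations polynomial in $|U|$ and $|N|$.*

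## IV. Algorithmic Framework

The algorithm explores a tree of relaxations. At each node it looks for relaxed solutions that differ in many coordinates. If it finds enough of them, their average can be rounded by Lemma 3. Otherwise all relaxed solutions nearly agree on some coordinates, which can then be predicted.

Removing predicted coordinates creates a small unknown offset. Guessing all of this offset at every step would be too expensive. We therefore keep $h+1$ absorption strengths and distinguish two offsets only when their difference cannot be absorbed.

For $J\subseteq[n]$, define
$$
\Gamma_J=\mathbb Z^r\times G_J,\qquad\sigma_J(x)=(Wx_{J^c},[x_J]),\qquad\iota_J(v)=(-Wv,[v]),
$$
where $x$ is binary and $v\in\mathbb Z^J$. We call $\sigma_J(x)$ the *signature* of $x$. The homomorphism $\iota_J$ takes equal values on equivalent integer vectors. For $H\subseteq J$, the natural map $\pi:\Gamma_H\to\Gamma_J$ satisfies
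$$
\pi\sigma_H(x)=\sigma_J(x)-\iota_J(x_{J\setminus H}),\qquad\pi\iota_H=\iota_J\ \text{ on }\mathbb Z^H.\tag{5}
$$

A *node* consists of:

- an active set $J=J^0$ and subsets $J^1,\dots,J^h\subseteq J$;
- binary predictions $\zeta$ on $J^c$ and $\xi^i$ on $J\setminus J^i$, for $0\le i\le h$;
- a finite nonempty set $U\subseteq\Gamma_J$ of candidate signatures.

Its *slack set* is
$$
\mathcal N=\big\{\iota_J(v^1+\dots+v^h):\ v^i\in\mathbb Z^{J^i},\ \|v^i\|_1\le d^8K_{i-1}\big\}.
$$

For $\sigma=(u,g)\in U$, let $x^\sigma$ minimize $c^\top x$ over $x\in\{0,1\}^{J^c}$ with $Wx=u$ and $\|x-\zeta\|_1\le R$, if such a vector exists. The *relaxation* $\mathcal R$ of the node consists of all $x\in[0,1]^n$ that satisfy the following conditions for some such $\sigma$:
$$
\begin{aligned}
&x_{J^c}=x^\sigma,\qquad x_J\equiv_Jy\ \text{ for some }y\in\mathbb Z^J\text{ with }[y]=g,\\
&\|Ax-z\|_\infty\le\varepsilon/2,\quad c^\top x\le\gamma\le\|c\|_1\quad\text{for some }(z,\gamma)\in\mathcal C\cap(\tfrac\varepsilon4\mathbb Z^r\times\mathbb Z).
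\end{aligned}\tag{6}
$$
We call $(z,\gamma)$ a *witness* for $x$. The second line uses the unrounded matrix $A$.

To *purify* a point $x$ on $I\subseteq J$, fix its coordinates outside $I$, its class modulo $V_J$, and the values of $Ax$, $c^\top x$ and at most one further linear function. Then move to a vertex of the resulting polytope in $[0,1]^n$. At most $k_J+r+2\le2d$ coordinates in $I$ remain fractional. Membership in $\mathcal R$ and the witness are preserved.

**Algorithm 1 (relaxation tree for Problem P).**

1. For each $g\in G_{[n]}$, create a root of depth $0$ with all $J^i=[n]$ and $U=\{(0,g)\}$. Process every node, of depth $t$ say, by Steps 2–4. Report failure if no node remains.
2. Discard the node if $\mathcal R=\emptyset$. Otherwise choose $x^0\in\mathcal R$, purified on $J$. Run Algorithm 2 for $i=0,\dots,h$ to obtain sets $H^i\subseteq J^i$.
3. *Finish* if $J^i\subseteq\operatorname{cl}(H^i)$ for all $i$.
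   - List $x^0$ and the points stored by Algorithm 2, repeating $x^0$ until there are $q$ points. Let $\bar x$ and $(\bar z,\bar\gamma)$ be the averages of these points and of their witnesses.
   - Let $S$ be the union of the supports of the stored copies. Purify $\bar x$ on $J\setminus S$ to obtain $\tilde x$.
   - Find a cheapest binary $x$ with $Wx=W\tilde x$ and $\|x-\zeta-\lfloor\tilde x_J\rfloor\|_1\le2R$. Return $x$ and $(\bar z,\bar\gamma)$, and stop.
4. Otherwise *branch*.
   - Put $\mathcal X_i=\mathcal X(J,H^i)$. Let $a<h$ be the least index with $|\mathcal X_{a+1}|\le|\mathcal X_a|^2$.
   - Extend each $\xi^i$ to a vector $\hat\xi^i$ on $J\setminus H^i$, using $\lfloor x^0\rfloor$ on $J^i\setminus H^i$.
   - Set $J'=J'^0=H^a$ and $\zeta'=\zeta+\hat\xi^a$. For $i\ge1$, set $J'^i=H^i\cap H^a$ and let $\xi'^i$ be the restriction of $\hat\xi^i$ to $J'\setminus J'^i$.
   - With $\mathcal Y=\mathcal Y(J,H^{a+1},d^4K_a)$ and $\pi:\Gamma_{J'}\to\Gamma_J$, form
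$$
U'=\pi^{-1}\big(U-\iota_J(\hat\xi^a)-\iota_J(\mathcal Y)+\mathcal N\big).\tag{7}
$$
   - Let $\mathcal N'$ be the slack set of the primed data. Partition $U'$ by Lemma 4 with $N=(T-t-1)\mathcal N'$. Create one child for each part, with the primed data and that part as its set of signatures.

**Algorithm 2 (probing at level $i$).** Start with $B=\emptyset$.

1. Put $I=J^i\setminus\operatorname{cl}(B)$ and $\lambda(x)=\|(x-\lfloor x^0\rfloor)_I\|_1$. This function is affine on the cube.
2. If no $x\in\mathcal R$ has $\lambda(x)\ge2dK_i$, return $H^i=J^i\cap\operatorname{cl}(B)$.
3. Otherwise purify such an $x$ on $J$, preserving $\lambda$, and store it. Let $E=\{j\in I:\{x_j,x^0_j\}=\{0,1\}\}$.
4. Remove $K_i$ sets from $E$ in turn, each a maximal dissociated subset of what is left. Add one remaining index $j$ to $B$. Store a copy of $j$ supported on each removed set, and return to Step 1.

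In Step 3, at most $4d$ coordinates are fractional in $x$ or $x^0$. Thus $|E|\ge2dK_i-4d\ge dK_i$. By Lemma 1(1), an index remains in Step 4 and has the required copies. By Lemma 1(2), $B$ stays dissociated, so fewer than $d$ points are stored at each level. The list in Step 3 of Algorithm 1 therefore has at most $q$ points before padding. On return,
$$
\|(x-\lfloor x^0\rfloor)_{J^i\setminus H^i}\|_1<2dK_i\qquad\text{for all }x\in\mathcal R.\tag{8}
$$

## V. Complexity Analysis

The next three propositions bound the tree, justify the finishing step, and show that a target is never lost.

**Proposition 1.** *The index $a$ in the branching step exists, and every node has depth less than $T$. At each depth, the sum of $|U|$ over all nodes is at most $Z^{13}$. Every node satisfies $U\subseteq\sigma_0+d^6\mathcal N$ for some $\sigma_0\in\Gamma_J$.*

**Proposition 2.** *Whenever the finishing step is entered, the required binary point exists and the output is an answer to Problem P.*

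**Proposition 3.** *If a target exists, the finishing step is entered.*

**Theorem 1.** *Algorithm 1 solves Problem P deterministically in time $\varepsilon^{-O(r)}2^{O(r\log^2(2r))}\mathrm{poly}$.*

A change of coordinates and a bisection give the main result.

**Theorem 2.** *Let $A,b,c$ be rational, with $\operatorname{rank}A=r\ge1$. Let $f$ be convex, satisfy (2), and be given by a first-order oracle. For each rational $\varepsilon\in(0,1]$, a deterministic algorithm finds $x\in\{-1,1\}^n$ with*
$$
F(x)\le\min_{y\in\{-1,1\}^n}F(y)+\varepsilon\Lambda
$$
*in time $\varepsilon^{-O(r)}2^{O(r\log^2(2r))}\mathrm{poly}$.*

**Theorem 3.** *Let $A,b,c$ be rational, with $\operatorname{rank}A=r\ge1$, and let $\varepsilon\in(0,1]$ be rational. Suppose that $\min\{c^\top x:Ax\le b,\ x\in\{0,1\}^n\}$ is feasible with value $\upsilon^*$. Within the time bound of Theorem 2, one can find $x\in\{0,1\}^n$ with*
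$$
c^\top x\le\upsilon^*,\qquad(Ax)_i\le b_i+\varepsilon\max_j|A_{ij}|\quad\text{for every }i.
$$

If $A$ and $b$ are integral and $|A_{ij}|\le D$, taking $\varepsilon=1/(2D)$ makes Theorem 3 exact. This special case already falls below the bound hypothesized in [8]. We claim no priority for it; the contribution here concerns unrestricted coefficients.

## VI. Lower Bound

We now allow the algorithm to query the proximal mapping of any positive multiple of $f$, in addition to values and subgradients. This includes the Moreau envelope evaluations used in [1]. Computation between queries is unrestricted.

**Theorem 4.** *Let $k\ge1$ and $N\ge3$ be integers, and let $0<\varepsilon<k/(4N^2)$. There is a finite family of instances of (1) with common rational data, $c=0$, $n=kN$ and $\operatorname{rank}A\le3k$, whose losses are polyhedral and satisfy (2) with $\Lambda=1$. For a suitable subgradient oracle, the following holds. If a randomized algorithm makes at most $Q$ queries and attains gap at most $\varepsilon$ with probability at least $1/2$ on each instance, then*
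$$
Q+1\ge\frac{(N/4)^{k/2}}{4k+4}.
$$

For $r\ge3$ and sufficiently large $r/\varepsilon$, take $k=\lfloor r/3\rfloor$ and $N=\lfloor\frac13\sqrt{k/\varepsilon}\rfloor$. This gives $Q\ge(r/\varepsilon)^{\Omega(r)}$. The data have length polynomial in $r/\varepsilon$, so a polynomial factor of fixed degree cannot absorb this bound as $r$ grows.

## VII. Conclusion

For convex losses satisfying (2), the rounding gap in (1) can be reduced to $\varepsilon\Lambda$ at a cost whose exponent is nearly linear in the rank. The precision of the data affects only the polynomial factor.

The constants in the method are large, and we make no claim of practical efficiency. Nonconvex losses, which [1] permits, are not covered. It remains open whether the term $r\log^2r$ in the exponent can be lowered to $r\log r$ for unrestricted coefficients.

## Appendix A. Proof of Lemma 1

(1) A set of $d$ indices has $2^d>Z$ subsets. Two of them have the same column sum in $W$, so the set is not dissociated. If $D$ is maximal and $j\in J\setminus D$, then $D\cup\{j\}$ supports a nonzero relation with entries in $\{0,\pm1\}$. This relation involves $j$ and is short. For $j\in D$, take $y=e_j$.

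(2) Since $I\subseteq\operatorname{cl}(I)$, we have $j\notin D$. A nonzero $\{0,\pm1\}$ relation on $D\cup\{j\}$ would involve $j$ and place it in $\operatorname{cl}(I)$. The last assertion follows by taking a largest dissociated subset of $H$.

(3) By (1), fewer than $d$ unit vectors span $\mathbb R^J/V_J$. Choose $k_J$ unit vectors that are independent modulo $V_J$. Their $q^{k_J}$ combinations with coefficients in $\{0,\dots,q-1\}$ have $\ell_1$-norm at most $d^3$. They have distinct images under $W$, since otherwise a difference would be a short relation. Hence $q^{k_J}\le Z$. ∎

## Appendix B. Proof of Lemma 2

Write $\mathcal X=\mathcal X(J,H)$, and let $v\in\mathbb Z^J$ have $\|v\|_1\le M$. By maximality, $W(v-x)=Ww$ for some $x\in\mathcal X$ and $w\in\mathbb Z^H$ with $\|w\|_1\le2TM$. Since $2M+2TM\le\ell$, the vector $v-x-w$ is a short relation. Thus
$$
v\equiv_Jx+w,\qquad x\in\mathcal X,\quad w\in\mathbb Z^H,\quad\|w\|_1\le2TM.\tag{9}
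$$

(1) Let $D$ be a maximal dissociated subset of $J$. By Lemma 1(1), $v$ is equivalent to some $v'\in\mathbb Z^D$ with $\|v'\|_\infty\le\rho$. The numbers $\mu_s$ are integers and satisfy
$$
\rho/\mu_1=M/d,\qquad\mu_s/\mu_{s+1}\le M/d,\qquad\mu_4=1.
$$
Successive coordinatewise division, truncating toward zero, gives $v'=\sum_{s=1}^4\mu_sv_s$ with $v_s\in\mathbb Z^D$ and $\|v_s\|_\infty\le M/d$. In particular $\|v_s\|_1\le M$. Apply (9) to each $v_s$. The combined part in $\mathbb Z^H$ has norm at most $4\mu_1\cdot2TM=8d^3\rho\le d^4\rho$.

(2) Take two distinct tuples $(v_s)$ and $(v'_s)$ in $\prod_s\mathcal X(J_s,J_{s+1})$, and let $s$ be the first index at which they differ. If their sums had the same image under $W$, then
$$
W(v_s-v_s')=W\sum_{s'>s}(v'_{s'}-v_{s'}).
$$
The sum on the right lies in $\mathbb Z^{J_{s+1}}$ and has norm at most $2TM$. This contradicts the definition of $\mathcal X(J_s,J_{s+1})$. The images are therefore distinct. Each tuple has a sum of norm at most $TM\le M^3$, so there are at most $Z$ tuples.

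(3) Every class in $G_J$ has a representative in $\{0,\dots,q-1\}^D$, of norm at most $dq\le M$. By (9), the cokernel of $G_H\to G_J$ has at most $|\mathcal X|$ elements. The kernel has $|G_H|/|G_J|$ times as many elements as the cokernel.

(4) For $v,v'\in\mathcal X$, substitute for each column its expression in columns of $H$. This gives $W(v-v')=Ww$ with $w\in\mathbb Z^H$ and $\|w\|_1\le2dM\le2TM$. Hence $v=v'$. ∎

## Appendix C. Proof of Lemma 3

Throughout, $\equiv$ means $\equiv_J$.

(1) Choose a linear map $\phi:\mathbb R^I\to\mathbb R^B$ such that each $\phi(e_j)$ is integral, equivalent to $e_j$, and of norm at most $d^2$. Compose it with the map that sends $e_j$, $j\in B$, to the average of its $K$ disjoint copies. Each average has $\ell_\infty$-norm at most $1/K$, which gives the bound.

(2) Use $\phi$ with $I=J$, and put $m_0=2d^3\ell=8d^5M$.

*Small errors have short integral representatives.* Suppose that $\|\eta\|_1\le d$ and $\eta\equiv y\in\mathbb Z^J$. The space $\phi(V_J)\subseteq\mathbb R^B$ is spanned by fewer than $d$ vectors $\phi(y_s)$, where the $y_s$ are short relations. Write $\phi(y)-\phi(\eta)=\sum_st_s\phi(y_s)$, and put
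$$
\nu=\phi(y)-\sum_s\lfloor t_s\rfloor\phi(y_s)=\phi(\eta)+\sum_s(t_s-\lfloor t_s\rfloor)\phi(y_s).
$$
Then
$$
\nu\in\mathbb Z^B,\qquad\nu\equiv\eta,\qquad\|\nu\|_1\le d^3+d^3\ell\le m_0.\tag{10}
$$

*Reserving copies.* A *kit* consists of $2m_0$ copies of each $j\in B$. Greedily choose $16q$ kits so that all the chosen copies have pairwise disjoint supports. Each kit uses at most $2m_0d^2=16d^7M$ coordinates, so all kits together use at most $256d^9M\le K_0/2$.

A used coordinate blocks at most one of the $K_0$ given copies of each index. The greedy choice therefore succeeds and leaves at least $K_0/2$ copies of each index untouched. Let $\Theta$ be the map of part (1) built from the untouched copies.

*A random rounding.* Let $s$ minimize $c^\top s$ over
$$
\{s\in V_J\cap\mathbb R^S:\ \|s\|_\infty\le1/(4q)\},\tag{11}
$$
and put $p'=p+s$. Choose a kit uniformly at random, with support $Q$.

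Define a binary vector $\beta$ on $Q$ as follows. For each $j\in B$, let $\beta$ equal the negative part of the copy on $m_0$ of its copies, and the positive part on the other $m_0$. We can then add any copy of the first kind, or subtract any copy of the second kind, without leaving the cube.

Put $v=\beta-p'_Q$ and $p''=p'+v-\Theta v$. We have
$$
\|\Theta v\|_\infty\le\frac{2d^2\cdot16d^7M}{K_0}\le\frac1{16q}.
$$
Hence $p''\in[0,1]^J$, $p''\equiv p$, and $p''_Q=\beta$.

Choose a random vertex $w$ of $\{x\in[0,1]^J:x\equiv p\}$ with mean $p''$. It has at most $k_J<d$ fractional coordinates. Round these at random, preserving their means, to obtain a binary vector $x'$. Both $w$ and $x'$ agree with $p''$ at its integral coordinates, including those in $Q$.

The error $\eta=w-x'$ has norm at most $d$ and is equivalent to an integer vector. Take $\nu$ from (10). For each $j\in B$, add or subtract $|\nu_j|$ copies from the kit, according to the sign of $\nu_j$. The result is a binary vector $\hat x\equiv x'+\nu\equiv p$. It agrees with $p$ at the integral coordinates of $p$, because these lie outside $S$.

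*The cost.* Conditional on the kit, the mean of $\hat x-p'$ vanishes outside $S$. Its entries have absolute value at most $1/(16q)$ outside $Q$, and at most $1$ on $Q$. Each coordinate lies in $Q$ with probability at most $1/(16q)$. Therefore
$$
u:=\mathbb E\hat x-p'\in V_J\cap\mathbb R^S,\qquad\|u\|_\infty\le1/(8q).
$$
Both $0$ and $-2u$ belong to (11), so $c^\top s\le0$ and $c^\top u\le-c^\top s/2$. It follows that
$$
\mathbb E\,c^\top\hat x=c^\top(p+s+u)\le c^\top p.
$$
Some outcome of $\hat x$ has all the required properties. ∎

## Appendix D. Proof of Lemma 4

Choose a remaining point $\sigma$ and put $C_0=\{\sigma\}$. Let $C_{k+1}$ consist of the remaining points $\sigma'$ for which $\sigma'+N$ meets $C_k+N$. These sets increase, and $C_k\subseteq\sigma+2kN$.

Take the least $k$ with $|C_{k+1}+N|\le(1+1/T)|C_k+N|$. Then $2^{k/T}\le(1+1/T)^k\le|U+N|$. Output $C_{k+1}$ as a part, remove it, and repeat.

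For every point $\sigma'$ that remains, $\sigma'+N$ is disjoint from $C_k+N$. The sets $C_k+N$ from different rounds are thus disjoint subsets of $U+N$. Summing the stopping inequalities proves the lemma. ∎

## Appendix E. Proof of Proposition 1

*Existence of $a$.* If $|\mathcal X_{i+1}|>|\mathcal X_i|^2$ for all $i<h$, then $|\mathcal X_1|\ge2$ and $|\mathcal X_h|\ge2^{2^{h-1}}=2^d>Z$. This contradicts Lemma 2(2).

*Depth.* No set $J^i$ grows from a node to its child. We show that $\sum_{i=0}^h\delta(J^i)$ strictly decreases.

If $J^i\not\subseteq\operatorname{cl}(H^i)$ for some $i\ge1$, then Lemma 1(2) gives $\delta(J'^i)\le\delta(H^i)<\delta(J^i)$. Otherwise, since the node branches, $J\not\subseteq\operatorname{cl}(H^0)$. If $a=0$, this gives $\delta(J')<\delta(J)$. If $a\ge1$, minimality of $a$ gives $|\mathcal X_a|\ge2$. Then $J\not\subseteq\operatorname{cl}(H^a)$ by Lemma 2(4), and again $\delta(J')<\delta(J)$.

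The depth is therefore at most $(h+1)(d-1)<T$.

*Size.* Consider a node of depth $t$, with active sets $J_0\supseteq\dots\supseteq J_t=J$ along its path. Define
$$
P=\prod_{s<t}|\mathcal X(J_s,J_{s+1})|,\qquad\Phi=\frac{|U+(T-t)\mathcal N|}{|G_J|\,P^9}.
$$
By Lemmas 1(3) and 2(2), the denominator is at most $Z^{10}$.

Suppose the node branches. By (5), $\pi\mathcal N'\subseteq\mathcal N$. Thus (7) shows that $\pi(U'+(T-t-1)\mathcal N')$ is covered by $|\mathcal Y|$ translates of $U+(T-t)\mathcal N$. The choice of $a$ gives $|\mathcal Y|\le|\mathcal X_{a+1}|^4\le|\mathcal X_a|^8$. With Lemma 2(3), we obtain
$$
|U'+(T-t-1)\mathcal N'|\le|\mathcal X_a|^9\,\frac{|G_{J'}|}{|G_J|}\,|U+(T-t)\mathcal N|.\tag{12}
$$
Each child has $P'=P|\mathcal X_a|$. By (12) and Lemma 4, the children's values of $\Phi$ sum to at most $(1+1/T)\Phi$.

At a root, each element of $T\mathcal N$ is the image of a vector of norm at most $Thd^8K_{h-1}\le M^3$. Hence $|T\mathcal N|\le Z|G_{[n]}|$ and $\Phi\le Z$. There are at most $Z$ roots.

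At every depth the values of $\Phi$ therefore sum to at most $3Z^2$. Their numerators sum to at most $3Z^{12}\le Z^{13}$, which bounds the sum of $|U|$. The left side of (12) is at most $|G_{J'}|P'^9\Phi\le Z^{13}$.

*Radius.* By (3), the logarithm of the left side of (12) is at most $d$. Lemma 4 places each child's set in a translate of $2(d^3+1)T\mathcal N'\subseteq d^6\mathcal N'$. The roots are singletons. ∎

## Appendix F. Proof of Proposition 2

Let $B^i$ be the final set $B$ of Algorithm 2 at level $i$. We have $J^i\subseteq\operatorname{cl}(H^i)$ and $H^i\subseteq\operatorname{cl}(B^i)$. Two substitutions, each using short relations in $J$, show that every $e_j$, $j\in J^i$, is equivalent to a vector in $\mathbb Z^{B^i}$ of norm at most $d^2$. Thus $S$ absorbs $J^i$ with strength $K_i$. Let $\Theta_i$ be the map of Lemma 3(1).

For each $j\in S$, the $q$ averaged points include one with $j$th coordinate $0$ and one with $j$th coordinate $1$. Also $|S|\le(h+1)d^2K_h$. Consequently
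$$
\tilde x_j=\bar x_j\in[1/q,1-1/q]\quad(j\in S),\qquad|S|+2d\le R.\tag{13}
$$

Denote the averaged points by $x^{(1)},\dots,x^{(q)}$, and their signatures in (6) by $\sigma_1,\dots,\sigma_q$. By Proposition 1, there is $\sigma_0=(u_0,g_0)$ such that
$$
\sigma_k=\sigma_0+\iota_J(v_k),\qquad v_k=\sum_{i=1}^hv_k^i,\qquad v_k^i\in\mathbb Z^{J^i},\quad\|v_k^i\|_1\le d^{14}K_{i-1}.
$$
Bars will denote averages over $k$.

Choose an integer representative $y_0$ of $g_0$. Each $x_J^{(k)}-v_k$ is equivalent to $y_0+qy_k$ for some $y_k\in\mathbb Z^J$. Hence $\bar x_J-\bar v$ is equivalent to the integer vector $y_0+\sum_{k=1}^qy_k$. Put
$$
p^{(k)}=\tilde x_J+\sum_{i=1}^h\Theta_i(v_k^i-\bar v^i).
$$
The sum is supported on $S$ and has $\ell_\infty$-norm at most
$$
h\cdot d^2\cdot2d^{14}\cdot d^{-20}\le1/(2q).
$$
Also $p^{(k)}\equiv_J\bar x_J-\bar v+v_k$ is equivalent to an integer vector. By (13), each $p^{(k)}$ satisfies the hypotheses of Lemma 3(2).

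Since $Wx^{\sigma_k}=u_0-Wv_k$, we have
$$
W(p^{(k)}+x^{\sigma_k})=W\bar x_J+u_0-W\bar v=W\bar x=W\tilde x.
$$
By linearity of the maps $\Theta_i$, the points $p^{(k)}+x^{\sigma_k}$ have average $\tilde x$. One of them therefore costs at most $c^\top\tilde x$. Apply Lemma 3(2) to its part $p^{(k)}$. This gives a binary point $x$ with $Wx=W\tilde x$ and $c^\top x\le c^\top\tilde x$.

Let $y=\zeta+\lfloor\tilde x_J\rfloor$. On $J^c$, the point $x$ is within distance $R$ of $y$. On $J$, it differs from $y$ only on $S$ and on at most $2d$ other coordinates. So $\|x-y\|_1\le2R$, and the search in the finishing step is feasible. The same count gives $\|\tilde x-y\|_1\le2R$.

Now let $x$ be the point actually returned. Then $c^\top x\le c^\top\tilde x=c^\top\bar x\le\bar\gamma$. By (4),
$$
\|Ax-\bar z\|_\infty\le\|A(x-\tilde x)\|_\infty+\|A\bar x-\bar z\|_\infty\le\frac{4R}\Delta+\frac\varepsilon2\le\varepsilon.
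$$
Finally, $(\bar z,\bar\gamma)\in\mathcal C$ by convexity. ∎

## Appendix G. Proofs of Proposition 3 and Theorem 1

*Proposition 3.* Fix a target $x^*$. Call a node of depth $t$ *correct* if $\sigma_J(x^*)\in U$ and
$$
\|x^*_{J^c}-\zeta\|_1\le2td^3K_h,\qquad\|x^*_{J\setminus J^i}-\xi^i\|_1\le2tdK_i\quad(0\le i\le h).
$$
One of the roots is correct.

At a correct node, put $\sigma=\sigma_J(x^*)$. Since $2td^3K_h\le R$, the vector $x^\sigma$ exists and costs at most $c^\top x^*_{J^c}$. The point $x'=x_J^*+x^\sigma$ satisfies $Wx'=Wx^*$ and $\|x'-x^*\|_1\le2R$. By (4), $\|Ax'-Ax^*\|_\infty\le\varepsilon/4$. Thus $x'\in\mathcal R$, with witness $(z^*,c^\top x^*)$, and the node is not discarded.

Suppose it branches. Applying (8) to $x'$ gives
$$
\|x^*_{J\setminus H^i}-\hat\xi^i\|_1\le2(t+1)dK_i\le2d^3K_i\qquad(0\le i\le h).
$$
These estimates imply the prediction bounds for every child.

Apply Lemma 2(1) to $x^*_{J\setminus H^a}-\hat\xi^a$, with $H=H^{a+1}$ and $\rho=d^4K_a$. This vector is equivalent to $y+w$, where $y\in\mathcal Y$, $w\in\mathbb Z^{H^{a+1}}$ and $\|w\|_1\le d^8K_a$. Since $H^{a+1}\subseteq J^{a+1}$, we have $-\iota_J(w)\in\mathcal N$. By (5) and (7), $\sigma_{J'}(x^*)\in U'$. Hence one child is correct.

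The depth is bounded, so some correct node finishes unless the algorithm has already finished elsewhere. ∎

*Theorem 1.* Propositions 2 and 3 give correctness. By Proposition 1 there are at most $TZ^{13}=Z^{O(1)}$ nodes. In view of (3), it remains to process a node in time $Z^{O(1)}\mathrm{poly}$.

Consider integer vectors $y$ with prescribed coordinate ranges and $\|y\|_1\le\rho\le M^3$. Dynamic programming over the coordinates, with the partial image under $W$ and the partial norm as state, lists all values of $Wy$. For each value it also finds a vector minimizing a given linear function. This takes time $Z^{O(1)}\mathrm{poly}$. It computes closures, dissociated sets, copies, the sets $\mathcal X$, the vectors $x^\sigma$, and the final binary point.

The same procedure computes $V_J$. Given the span of the relations found so far, minimize each vector in a basis of its orthogonal complement over all short relations supported on $J$. The set of short relations is symmetric. So either a relation outside the span appears, or the span is $V_J$.

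A Hermite normal form computation then gives a surjective integer map $\Pi:\mathbb Z^J\to\mathbb Z^{k_J}$ with real kernel $V_J$. This makes $G_J$ explicit. All sumsets and preimages in the branching step have size $Z^{O(1)}$ by Appendix E, and can be enumerated.

It remains to search $\mathcal R$, possibly with one extra linear inequality. Treat each $\sigma=(u,g)\in U$ separately, and fix a representative $y$ of $g$. The class condition in (6) reads
$$
\Pi x_J=\Pi y+q\nu,\qquad\nu\in\mathbb Z^{k_J}.
$$
Eliminating $x$ from the linear conditions leaves a polytope in the variables $(\nu,4z/\varepsilon,\gamma)$. Linear programming provides a separation oracle and an enclosing ball for it. Intersect it with the condition $(z,\gamma)\in\mathcal C$ and apply Fact 1. The dimension is $k_J+r+1\le2d$, so the time is $q^{O(k_J+r)}\mathrm{poly}$. This is $Z^{O(1)}\mathrm{poly}$ by Lemma 1(3). Recovering and purifying $x$ are linear programming tasks. ∎

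## Appendix H. Proofs of Theorems 2 and 3

We first compute an approximate barycentric spanner [20]. Start with $r$ linearly independent columns. If some column has a coefficient of absolute value greater than $2$ in this basis, exchange it for the corresponding basis column. Each exchange more than doubles the absolute determinant on a fixed set of $r$ independent rows, so only polynomially many occur. We obtain
$$
A=2A_0A',\qquad A'\in[-1,1]^{r\times n},
$$
where $A_0$ consists of $r$ columns of $A$.

*Theorem 2.* Substitute $x=2x'-e$. Up to a constant, the objective on $\{0,1\}^n$ is
$$
2c^\top x'+\hat f(A'x'),\qquad\hat f(z)=f(4A_0z-Ae-b).
$$
Let $\upsilon$ be its minimum. By (2), $\hat f$ is $4r\Lambda$-Lipschitz for $\|\cdot\|_\infty$.

Choose a positive integer $\kappa$ such that $c'=2\kappa c$ is integral. Run Algorithm 1 on $A'$ and $c'$, with accuracy $\varepsilon'=\varepsilon/(10r)$ and
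$$
\mathcal C_\tau=\{(z,\gamma):\gamma/\kappa+\hat f(z)\le\tau\}.
$$
The oracle for $f$ separates this set. If $\tau\ge\upsilon+r\Lambda\varepsilon'$, then a minimizer $x'$ is a target, with $z^*$ a grid point nearest to $A'x'$. Every answer has objective value at most $\tau+4r\Lambda\varepsilon'$.

By (2), $\upsilon$ lies within $2n\Lambda$ of the computable number $\hat f(0)+\min_{x'}2c^\top x'$. After $O(\log(2n/\varepsilon))$ bisection steps, we obtain $\tau_-<\tau_+$ such that

- the algorithm returned an answer at $\tau_+$;
- $\tau_-\le\upsilon+r\Lambda\varepsilon'$;
- $\tau_+-\tau_-\le\varepsilon\Lambda/2$.

The value of that answer is at most $\upsilon+5r\Lambda\varepsilon'+\varepsilon\Lambda/2=\upsilon+\varepsilon\Lambda$. ∎

*Theorem 3.* Scale $c$ to be integral, and put $\alpha_i=\max_j|A_{ij}|$. Use $A'$, accuracy $\varepsilon'=\varepsilon/(4r)$, and
$$
\mathcal C_\tau=\{(z,\gamma):\gamma\le\tau,\ \ 2A_0z\le b+\varepsilon\alpha/2\}.
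$$
Changing $z$ by at most $\varepsilon'$ in $\ell_\infty$-norm changes $(2A_0z)_i$ by at most $\varepsilon\alpha_i/2$. Hence a target exists whenever $\tau\ge\upsilon^*$, and every answer satisfies $Ax\le b+\varepsilon\alpha$ and $c^\top x\le\tau$.

The algorithm fails at $\tau=-\|c\|_1-1$ and succeeds at $\tau=\|c\|_1$. Bisection finds an integer $\tau$ at which it succeeds while failing at $\tau-1$. Then $\tau-1<\upsilon^*$, so $\tau\le\upsilon^*$. ∎

## Appendix I. Proof of Theorem 4

For $j\in[N]$, put $t_j=j/N$ and
$$
\theta_j=\frac{(1-t_j^2,\ 2t_j)}{1+t_j^2}.
$$
These are rational unit vectors in the first quadrant, and
$$
\|\theta_j-\theta_{j'}\|_2=\frac{2|t_j-t_{j'}|}{\sqrt{(1+t_j^2)(1+t_{j'}^2)}}\ge|t_j-t_{j'}|.
$$
Hence $0\le\langle\theta_j,\theta_{j'}\rangle\le1-1/(2N^2)$ for $j\ne j'$.

Index the variables by $(i,j)\in[k]\times[N]$, and put $y_{ij}=(1+x_{ij})/2$. Choose $A$ and $b$ so that $Ax-b=(z_i,s_i)_{i\le k}$, where
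$$
z_i=\sum_jy_{ij}\theta_j,\qquad s_i=\sum_jy_{ij}.
$$
For $\omega\in[N]^k$, let $\mathcal B(\omega)$ be the set of words at Hamming distance less than $k/2$ from $\omega$. Its size is at most $2^kN^{k/2}$. Define
$$
f_\omega(z,s)=\max_{\omega'\notin\mathcal B(\omega)}\sum_i\langle\theta_{\omega'_i},z_i\rangle+\sum_i|s_i-1|.
$$
Each column of $A$ is $\frac12(\theta_j,1)$ in one block, so (2) holds with $\Lambda=1$.

*A good solution locates $\omega$.* Selecting only the index $\omega_i$ in each block gives a value of at most $k-k/(4N^2)<k-\varepsilon$.

For an arbitrary $x$, let $w(x)_i$ be the selected index if $s_i=1$, and let $w(x)_i=1$ otherwise. If $w(x)\notin\mathcal B(\omega)$, take $\omega'=w(x)$ in the maximum. Every block then contributes at least $1$, so the value is at least $k$. A successful output therefore has $w(x)\in\mathcal B(\omega)$.

*A query distinguishes few words.* Let $f_0$ be defined like $f_\omega$, but with the maximum over all words. For subgradients, use the lexicographically first maximizing word and a fixed rule for the absolute values.

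The value and subgradient of $f_\omega$ at a query agree with those of $f_0$ unless the maximizing word chosen for $f_0$ lies in $\mathcal B(\omega)$.

The maximum in $f_0$ is the support function of a polytope $P\subset\mathbb R^{2k}$. Its proximal mapping with parameter $t$ is $z\mapsto z-t\operatorname{proj}_P(z/t)$. By Carathéodory's theorem, the projection is a convex combination of the points given by at most $2k+1$ words. If none of these lies in $\mathcal B(\omega)$, the proximal answers for $f_0$ and $f_\omega$ also agree.

Fix the random choices of the algorithm and run it on $f_0$, stopping it if it attempts more than $Q$ queries. The queries and the output, if there is one, specify at most $(2k+2)Q+1$ words. If none lies in $\mathcal B(\omega)$, the run on $f_\omega$ is identical and fails.

For uniformly random $\omega$, the success probability is therefore at most $((2k+2)Q+1)(4/N)^{k/2}$. This bound persists after averaging over the algorithm's random choices. Requiring it to be at least $1/2$ proves the theorem. ∎
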